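# Randomization Beats $\sqrt{\log m\log n}$ Regret in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player zero-sum game with $m\le n$ actions, optimistic Hedge tuned to $m$ and $n$ keeps both players' regrets at $O(\sqrt{\log m\log n})$. This rate is optimal among deterministic learning dynamics unless $n$ is nearly exponential in $m$. We show that private randomness gives a better rate. We construct a randomized strongly-uncoupled dynamic whose individual and social regrets are
$$O\Big((\log m)^{3/4}(\log n)^{1/4}\log^{3/4}\frac{e\log n}{\log m}\Big)$$
uniformly over all horizons, in expectation and with an exponential tail. This bound is always $O(\sqrt{\log m\log n})$, and it is of smaller order whenever $\log n/\log m\to\infty$. For $n=2^m$ it is $\tilde O(m^{1/4})$, whereas every deterministic dynamic has worst-case regret $\Omega(\sqrt m)$. We also prove an $\Omega(\min\{T,\log m\})$ lower bound for all randomized dynamics. Hence $\sqrt{\log m\log n}$ is the optimal order exactly when $\log n=O(\log m)$.

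## 1 Introduction

**Table 1.** Worst-case social regret and maximum individual regret for $2\le m\le n$ and large $T$. Here $M=\log m$, $N=\log n$, $\Lambda=\log(eN/M)$, and $\alpha\in(0,1)$ is fixed.

| Dynamics | Upper bound | Lower bound |
|---|---|---|
| Deterministic, $N\le m^\alpha$ | $O(\sqrt{MN})$, cardinality-aware (Tsuchiya, 2025) | $\Omega(\sqrt{MN})$ (Tsuchiya, 2026) |
| Deterministic, $n\ge2^m$ | $O(\sqrt m)$, shared feedback (Tsuchiya, 2026) | $\Omega(\sqrt m)$ (Tsuchiya, 2026) |
| Randomized, all $m\le n$ | $O((\Lambda M)^{3/4}N^{1/4})$, strongly-uncoupled (**Theorem 7**) | $\Omega(M)$ (**Theorem 8**) |

When two no-regret learners repeatedly play a zero-sum game, their average strategies approach equilibrium at a speed set by their regrets (Freund and Schapire, 1999). In self-play, these regrets can be far below the adversarial $\sqrt T$ rate (Daskalakis et al., 2011). Optimistic Hedge makes them $O(\log(mn))$ at every horizon (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). What remains is to find the right dependence on the numbers of actions.

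Tsuchiya (2025) improved the bound to $O(\sqrt{\log m\log n})$ for players who know both numbers of actions. That paper proved the bound tight for the tuned algorithm and asked what general strongly-uncoupled dynamics can achieve. Tsuchiya (2026) then determined the minimax regret of deterministic dynamics. In particular, if $\log n\le m^\alpha$, no deterministic dynamic improves on $\sqrt{\log m\log n}$, even when the players share all their observations.

The matrix in this lower bound is built in response to the players' strategies. The argument therefore leaves open whether the rate can be improved by players who choose their mixed strategies at random in a game fixed in advance. Appendix A discusses further related work and the origins of our techniques.

**Contributions of This Paper.** In Section 3, we give a randomized dynamic with regret $O((\Lambda M)^{3/4}N^{1/4})$, in the notation of Table 1. Neither player is given the horizon or the opponent's number of actions. The bound is of smaller order than the deterministic minimax regret whenever $N/M\to\infty$ and $N=o(m^2/\log^6m)$.

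The usual analysis of optimistic Hedge needs the product of the two learning rates to be $O(1)$. We let the player with more actions anticipate its opponent's reaction through a random sketch of the matrix. A sketch with $S$ rows allows a product of order $S$. Since it takes order $S$ rounds to acquire, the sketch must be reused many times. We make this possible by keeping the opponent's sensitivity to payoffs constant over long blocks, and by a sampling step that nearly removes the dependence of the iterates on the sketch.

In Section 4, we prove that every randomized dynamic has expected social regret $\Omega(\min\{T,\log m\})$ on one fixed distribution of games. This determines the randomized minimax regret when $\log n=O(\log m)$. For more unbalanced games, our two bounds do not match.

In Section 5, we transfer the upper bound to last-iterate convergence and dynamic regret.

## 2 Preliminaries

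We write $\Delta_d$ for the probability simplex, $\mathbf 1$ for the all-one vector, $e_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Products, powers and exponentials of vectors are taken coordinatewise. All decision rules are Borel measurable. By exchanging the players, we assume $2\le m\le n$, and we set
$$M=\log m,\qquad N=\log n,\qquad \Lambda=\log(eN/M),\qquad \mathcal R=(\Lambda M)^{3/4}N^{1/4}.$$
Note that $1\le\Lambda\le N/M$ and $\mathcal R=\sqrt{MN}\,(\Lambda^3M/N)^{1/4}$.

### 2.1 Learning in Two-Player Zero-Sum Games

**Setup.** An unknown matrix $A\in[-1,1]^{m\times n}$ is fixed. In round $t$, the players simultaneously choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The $x$-player sees the gains $Ay_t$, and the $y$-player sees the losses $A^\top x_t$. Their regrets are
$$\mathsf{Reg}^x_T=\max_i\sum_{t=1}^T\langle e_i-x_t,Ay_t\rangle,\qquad \mathsf{Reg}^y_T=\max_j\sum_{t=1}^T\langle y_t-e_j,A^\top x_t\rangle,$$
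and $\mathsf{SocialReg}_T$ is their sum. The duality gap of $(x,y)$ is $\max_i(Ay)(i)-\min_j(A^\top x)(j)$. For the average strategies, it equals $\mathsf{SocialReg}_T/T$.

**Learning dynamics.** As in Tsuchiya (2025), a dynamic is *strongly-uncoupled* if each player acts on its own past feedback alone. It is *cardinality-aware* if each player is also told the opponent's number of actions. A *randomized* dynamic may in addition use private random variables independent of $A$. The feedback remains exact.

The deterministic benchmark is the following. We use it only for comparison.

**Theorem 1** (Tsuchiya, 2026, Theorem 1). *Let $\kappa=\min\{T,m,\log_2n\}$. Over deterministic dynamics that may share all strategies and feedback, the minimax social regret and the minimax maximum individual regret are both $\Theta(\min\{\kappa,\sqrt{\kappa\log(em/\kappa)}\})$.*

### 2.2 Hedge and Two Inequalities

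Hedge on $m$ actions, with uniform start, learning rate $\eta_0$ and gains in $[-1,1]$, has regret at most $M/\eta_0+\eta_0s/2$ after $s$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Its consecutive strategies are within $\eta_0$ in the $\ell_1$-norm.

We also use a weighted Pinsker inequality and the matrix deviation inequality, the latter specialized to random signs.

**Lemma 2** (Bolley and Villani, 2005). *For $y,y'\in\Delta_n$ and $\varphi\in\mathbb R^n$,*
$$|\langle\varphi,y-y'\rangle|\le\sqrt{2\big(1+\log\langle y',e^{\varphi^2}\rangle\big)\,\mathrm{KL}(y\|y')}.$$

**Lemma 3** (Liaw et al., 2017). *Let $\Pi\in\mathbb R^{S\times m}$ have independent entries uniform on $\{\pm S^{-1/2}\}$. For a bounded set $\mathcal U\subset\mathbb R^m$, let $\mathsf w(\mathcal U)=\mathbb E\sup_{v\in\mathcal U}|\langle g,v\rangle|$, where $g$ is standard Gaussian. There is an absolute constant $C$ such that, for every $s\ge0$, with probability at least $1-2e^{-s^2}$,*
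$$\sup_{v\in\mathcal U}\big|\|\Pi v\|-\|v\|\big|\le \frac{C}{\sqrt S}\Big(\mathsf w(\mathcal U)+s\sup_{v\in\mathcal U}\|v\|\Big).$$

## 3 Regret Upper Bounds

We first define a sequence of strategy pairs with small regret. We then show how to compute it, and finally how to play it while the computation is running. The parameters are
$$L=\Big\lceil\sqrt{N/(\Lambda M)}\Big\rceil,\quad \beta=\frac1{4\sqrt L},\quad \eta=\frac\beta8,\quad\gamma=\frac1{4L},\quad\eta'=\Lambda L^{3/2}\ge1.\tag{1}$$

### 3.1 Common Analysis

The pairs $(\hat x_\tau,\hat y_\tau)$ are indexed by *steps* $\tau=1,2,\dots$, which are grouped into *blocks* of $L$ steps.

The $x$-player keeps a distribution $p_\tau$, with $p_1$ uniform, and an *anchor* $\bar p$. The anchor is uniform in the first block. In each later block, it is the average of $p_\tau$ over the preceding block. With $\Gamma=\operatorname{diag}(\bar p)-\bar p\bar p^\top$, define
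$$X_\tau(g)=(1-2\beta)p_\tau+2\beta\bar p+\beta\Gamma g.$$
For $g\in[-1,1]^m$, we have $\Gamma g\ge-2\bar p$ and $\langle\mathbf 1,\Gamma g\rangle=0$, so $X_\tau(g)\in\Delta_m$. Given $\hat y_\tau$, set
$$\hat x_\tau=X_\tau(A\hat y_\tau),\qquad p_{\tau+1}\propto p_\tau^{1-\gamma}\,\bar p^{\,\gamma}\,e^{\eta A\hat y_\tau}.\tag{2}$$
Thus the $x$-player responds affinely, with a slope that is constant throughout the block.

If the $y$-player proposes $y$, it faces the loss vector $\ell_\tau(y)=A^\top X_\tau(Ay)$. It keeps Hedge weights $q_\tau$, with $q_1$ uniform and
$$q_{\tau+1}\propto q_\tau\,e^{-\eta'\ell_\tau(\hat y_\tau)}.\tag{3}$$
Define the mix loss and the excess over it by
$$\phi_\tau(\ell)=-\frac1{\eta'}\log\langle q_\tau,e^{-\eta'\ell}\rangle=\min_{y\in\Delta_n}\Big\{\langle y,\ell\rangle+\frac{\mathrm{KL}(y\|q_\tau)}{\eta'}\Big\},$$
$$\psi_\tau(y)=\langle y,\ell_\tau(y)\rangle-\phi_\tau(\ell_\tau(y)).$$
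Step $\tau$ is *valid* if $\psi_\tau(\hat y_\tau)\le0$.

**Lemma 4.** *For any proposals $\hat y_1,\hat y_2,\ldots\in\Delta_n$, the $x$-player's regret on every prefix of $(\hat x_\tau,\hat y_\tau)_\tau$ is at most $40M\sqrt L$. If all steps of a prefix are valid, the $y$-player's regret on it is at most $N/\eta'$.*

The proof is in Appendix B.1.

### 3.2 Computing Valid Steps

Let $B=\operatorname{diag}(\sqrt{\bar p})(I-\mathbf 1\bar p^\top)A$, so that $B^\top B=A^\top\Gamma A$. The squared norm of a column of $B$ is the variance under $\bar p$ of the corresponding column of $A$, and hence is at most $1$.

We have $\ell_\tau(y)=\ell_\tau(0)+\beta B^\top By$. Let $y^*$ minimize
$$F(y)=\langle\ell_\tau(0),y\rangle+\frac\beta2\|By\|^2+\frac{\mathrm{KL}(y\|q_\tau)}{\eta'}$$
over $\Delta_n$. The optimality condition is $y^*\propto q_\tau e^{-\eta'\ell_\tau(y^*)}$. It gives $\psi_\tau(y^*)=-\mathrm{KL}(y^*\|q_\tau)/\eta'$, so $y^*$ is a valid proposal.

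We approximate $y^*$ by the iterative Hessian sketch of Pilanci and Wainwright (2016). For a sufficiently large absolute constant $C_0$, set
$$S=\big\lceil C_0(\beta\eta'+\log(200L))\big\rceil,\quad \chi=12000L\eta'^3,\quad J=\big\lceil\log_2(100L\sqrt{\chi\eta'})\big\rceil.$$
By (1), $S=O(\Lambda L)$ and $J=O(\Lambda)$.

**Algorithm 1: One attempt at a block**

1. The $x$-player draws a fresh $\Pi$ as in Lemma 3, and the $y$-player obtains $\Pi B$.
2. For each of the $L$ steps $\tau$ of the block:
   - Set $y^0=q_\tau$. For $j=0,\dots,J-1$, evaluate $\ell_\tau(y^j)$ and compute
   $$y^{j+1}=\arg\min_{y\in\Delta_n}\Big\{\langle\ell_\tau(y^j),y\rangle+\frac\beta2\|\Pi B(y-y^j)\|^2+\frac{\mathrm{KL}(y\|q_\tau)}{\eta'}\Big\}.$$
   - Let $\mu=\psi_\tau(q_\tau)\in[0,2]$. If $\mu=0$, set $\hat y_\tau=q_\tau$. Otherwise, let $\hat y_\tau$ be the empirical distribution of $k=\lceil\chi/\mu\rceil$ independent draws from $y^J$.
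   - Evaluate $\ell_\tau(\hat y_\tau)$, and apply (2) and (3).
3. If every step is valid, accept the block and update the anchor. Otherwise, restore the state from before the attempt.

The sample size adapts to $\mu$. As a result, the same number $J$ of iterations suffices at all times.

**Lemma 5.** *Fix a state $(p_\tau,\bar p,q_\tau)$ with $\mu>0$.*

*(i) With probability at least $1-1/(100L)$ over $\Pi$, the laws of $k$ draws from $y^J$ and of $k$ draws from $y^*$ are within total variation distance $1/(100L)$.*

*(ii) The empirical distribution of $k$ draws from $y^*$ is a valid proposal with probability at least $1-1/(100L)$.*

The proof is in Appendix B.2. Lemma 5 concerns a state independent of $\Pi$. The sampling step lets us apply it throughout a block.

**Lemma 6.** *From any starting state, Algorithm 1 accepts with probability at least $0.9$.*

*Proof.* Consider an ideal attempt that samples from $y^*$ in place of $y^J$. In either attempt, the current state is determined by the starting state and the earlier proposals, and so are $\mu$, $k$ and $y^*$. The ideal attempt is therefore independent of $\Pi$.

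While the two attempts agree, couple their next samples maximally, conditionally on $\Pi$ and the past. Steps with $\mu=0$ are valid and cause no disagreement. At any other step, Lemma 5 bounds the probability of each of the following events by $1/(100L)$:

- The conclusion of (i) fails at the ideal state.
- That conclusion holds, but the attempts first disagree at this step.
- The ideal step is invalid.

With probability at least $0.97$, none of these events occurs at any step, and the block is accepted. ∎

### 3.3 Individual and Social Regret Bounds

We now implement the algorithm using only each player's own feedback.

**Learning $m$ and $n$.** In the first three rounds, the $x$-player plays $u=\mathbf 1/m$, then a uniformly random $u'\in\Delta_m$, and then $u+(u'-u)/m$. Unless all rows of $A$ coincide, $A^\top(u'-u)\ne0$ almost surely, and the $y$-player recovers $m$ as a ratio of feedback differences. The $y$-player simultaneously conveys $n$ in the same way.

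A player whose first two feedback vectors coincide best responds to that vector from round 4 on. Almost surely, this happens only if all actions of its opponent are identical. In that case, the player has no further regret and the opponent has none at all. We exclude these trivial games below.

**Probes.** The remaining rounds are grouped into *slots* of two rounds. In slot $s$, the players first play a *base pair* $(x,y)$, and then
$$\big(x+s^{-2}(u-x),\;y+s^{-2}(v-y)\big)$$
for *probes* $u\in\Delta_m$ and $v\in\Delta_n$ of their choice. By subtraction, the $x$-player obtains $Av$ and the $y$-player obtains $A^\top u$. Whatever the base pairs are, an attempt can be carried out as follows.

- **The sketch takes $S+1$ slots.** For each row $\sigma$ of $\sqrt S\,\Pi$, we have $B^\top\sigma=A^\top z$ with $z=(I-\bar p\mathbf 1^\top)(\sqrt{\bar p}\,\sigma)$. This vector sums to zero and has $\|z\|_\infty\le2m$. The $x$-player probes once with $\mathbf 1/m$, and then with each $\mathbf 1/m+z/(2m^2)$.
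- **An evaluation of $\ell_\tau(y)$ takes two slots.** The $y$-player probes with $y$, after which the $x$-player probes with $X_\tau(Ay)$.
- **The decision takes one slot.** The $y$-player checks validity. It probes with its base strategy to accept, and with a uniformly random strategy to reject. Almost surely, the $x$-player's two gain vectors in this slot agree exactly when the block is accepted.

Let $W=\lceil(S+2L(J+1)+2)/L\rceil=O(\Lambda)$. The players make one attempt in each *period* of $LW$ slots.

**Base pairs.** An accepted block joins a queue at the end of its period. Blocks are played in order, each over two periods, with each $(\hat x_\tau,\hat y_\tau)$ serving as the base pair for $2W$ slots.

A period with no block to play is *idle*. In an idle period, the $x$-player's base strategies come from a fresh copy of Hedge with $\eta_0=\sqrt{M/(LW)}$. The $y$-player starts arbitrarily and then best responds to the base loss vector of the previous slot.

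**Theorem 7.** *This dynamic is strongly-uncoupled. There is an absolute constant $C$ such that, for every $A\in[-1,1]^{m\times n}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{T\ge1}\max\{\mathsf{Reg}^x_T,\mathsf{Reg}^y_T\}\le C\,(\Lambda M)^{3/4}N^{1/4}\Big(1+\frac{\log(1/\delta)}{\sqrt M}\Big).$$
*In particular, the expectations of the left side and of $\sup_T\mathsf{SocialReg}_T$ are $O(\mathcal R)$.*

*Proof.* Let $I$ be the total number of idle periods, and let $\mathrm{acc}_r$ be the number of acceptances in the first $r$ periods. If period $r+1$ is the $i$-th idle period, then all accepted blocks have been played, so $r=2\,\mathrm{acc}_r+i-1$. Hence $I\le1+\sup_{r\ge0}(r-2\,\mathrm{acc}_r)$.

By Lemma 6 and $0.9/e+0.1e\le1$, the process $\exp(r-2\,\mathrm{acc}_r)$ is a supermartingale. Ville's inequality gives $I\le1+\log(1/\delta)$ with probability at least $1-\delta$.

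On any prefix of an idle period, the base pairs give the $x$-player regret at most $\frac32\sqrt{MLW}$. The $y$-player's regret is at most $2$ in the first slot and $2\eta_0$ in each later slot. Both totals are at most $5\sqrt{MLW}$.

Over the other slots, the regret against a fixed action is $2W$ times a convex combination of its values on two consecutive prefixes of the accepted steps. By Lemma 4, the two regrets on every prefix of the base pairs are therefore at most
$$80WM\sqrt L+5I\sqrt{MLW}\qquad\text{and}\qquad\frac{2WN}{\eta'}+5I\sqrt{MLW}.\tag{4}$$

The probes of slot $s$ change an instantaneous regret by at most $6s^{-2}$. The three initial rounds and an unfinished slot contribute at most $8$. Thus the actual regrets are at most twice the quantities in (4), plus $18$.

Finally, $W=O(\Lambda)$ and $\sqrt{N/(\Lambda M)}\le L\le2\sqrt{N/(\Lambda M)}$. It follows that $WM\sqrt L$ and $WN/\eta'$ are $O(\mathcal R)$, and that $\sqrt{MLW}=O(\mathcal R/\sqrt M)$. Integrating the tail gives the bounds in expectation. ∎

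## 4 Regret Lower Bounds

The next theorem applies even to players who know $m$, $n$ and $T$ and share all their strategies, feedback and randomness.

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. For all $2\le m\le n$, there is a distribution on $[-1,1]^{m\times n}$ under which every randomized dynamic satisfies, for every $T\ge1$,*
$$\mathbb E[\mathsf{SocialReg}_T]\ge c_0\min\{T,\log m\}.$$

When $N=O(M)$, Theorems 7 and 8 and the trivial $O(T)$ bound show that the randomized minimax regret is $\Theta(\min\{T,M\})$. When $N/M\to\infty$, it is $o(\sqrt{MN})$.

### 4.1 Proof of Theorem 8

We hide a pure equilibrium at a leaf of a binary tree. Bounded noise masks the deep levels, so that on average a query uncovers only a constant number of levels.

**The games.** Let $K=\lfloor\log_2m\rfloor$. It suffices to construct $2^K\times2^K$ games, since duplicating actions changes neither the regrets nor the available information.

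Index the actions by the leaves of a complete binary tree of depth $K$. For a node $v$, let $\mathbf 1_v$ be the indicator vector of the leaves below it. For nodes $v,w$ of equal depth, let $d(v,w)$ be the number of levels up to their lowest common ancestor. Write $u\wedge u'=uu'^\top-u'u^\top$.

Let $\mathcal P$ be the set of unordered pairs of distinct nodes of equal depth, each listed in a fixed order. For $\xi\in\mathbb R^{\mathcal P}$, define
$$Z(\xi)=\sum_{(v,w)\in\mathcal P}\frac{\xi_{vw}}{8d(v,w)^2}\,\mathbf 1_v\wedge\mathbf 1_w.$$
For a leaf $\omega$, let $a_k$ be its ancestor at depth $k$, and let $b_k$ be the sibling of $a_k$. The game is
$$A=Z(\xi)+\sum_{k=1}^KG_k,\qquad G_k=\tfrac12\,\mathbf 1_{a_k}\wedge\mathbf 1_{b_k}.$$

Suppose that $\|\xi\|_\infty\le1$. The entries of $Z(\xi)$ are then at most $\sum_{d\ge1}1/(8d^2)<1/4$ in absolute value, and the $G_k$ have disjoint supports. So $A$ is skew-symmetric, its entries lie in $[-1,1]$, and $A(\omega,j)\ge1/4$ for $j\ne\omega$. Comparing both players with the action $\omega$ gives
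$$\mathsf{SocialReg}_T\ge\frac14\sum_{t=1}^T\big(2-x_t(\omega)-y_t(\omega)\big).\tag{5}$$

**The distribution.** Fix an integer $d_0\ge20$. At depth $k$, put $\rho(a_k)=\rho(b_k)=1$, and put $\rho(w)=2^{-\frac34\max\{d_0,d(w,a_k)\}}$ for the other nodes. Define
$$\epsilon_{vw}=8d(v,w)^2\rho(v)\rho(w),$$
except that $\epsilon_{vw}=0$ when $\{v,w\}=\{a_k,b_k\}$.

We have $d(v,w)\le\max\{d(v,a_k),d(w,a_k)\}$, and at most $2^{d-1}$ nodes are at distance $d\ge1$ from $a_k$. The sum of $\epsilon_{vw}^2$ at any one depth is therefore at most $64(2\Sigma+\Sigma^2)$, where
$$\Sigma=\sum_{d\ge2}2^{d-1}d^4\,2^{-\frac32\max\{d_0,d\}}.$$
Since $\Sigma\to0$ as $d_0\to\infty$, we can choose an absolute constant $d_0$ for which $64(2\Sigma+\Sigma^2)\le10^{-3}$.

Let $f(s)=\cos^2(\pi s/2)$ on $[-1,1]$ and $f=0$ elsewhere. This is a probability density. Put $f_\epsilon=\max\{f-3\epsilon^2,0\}$, so that $\int f_\epsilon\ge1-6\epsilon^2$. For $|h|\le\epsilon\le1$,
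$$f_\epsilon(s)\le\sqrt{f(s+h)f(s-h)}.\tag{6}$$
Indeed, if the left side is positive, then $|s|<1-|h|$ and the right side equals $f(s)-\sin^2(\pi h/2)$.

Draw $\omega$ uniformly. Given $\omega$, draw the $\xi_{vw}$ independently, with densities proportional to $f_{\epsilon_{vw}}$. The product of the normalizing constants is at least $0.994^K\ge2^{-K/100}$.

**Two lemmas.** The first lemma moves the not yet uncovered part of the matrices $G_k$ into the noise. The second shows that this move preserves volume. Both are proved in Appendix C.

**Lemma 9.** *There is a rule that maps $\omega$ and vectors $z_1,\dots,z_Q\in\mathbb R^{2^K}$ to integers $0=t_0\le t_1\le\dots\le t_Q\le K$, matrices $G'_1,\dots,G'_K$, and a vector $h\in\mathbb R^{\mathcal P}$, such that the following hold.*

*(a) $G'_kz_r=0$ whenever $k>t_r$.*

*(b) $\sum_k(G_k-G'_k)=Z(h)$, and $|h_{vw}|\le\epsilon_{vw}$ for every pair.*

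*(c) The integer $t_r$ is determined by $\omega$ and $z_{1:r}$. The matrices $G'_k$ with $k\le t_r$ are determined by $z_{1:r}$, $t_{1:r}$ and $a_{t_r}$.*

*(d) Given $z_{1:r}$, $t_{1:r}$ and $a_{t_{r-1}}$, there are at most $2^{d_0+\frac45(t_r-t_{r-1})}$ possible values of $a_{t_r}$.*

**Lemma 10.** *For each $\xi\in\mathbb R^D$, let $o_1,\dots,o_D$ be an orthonormal basis and let $h(\xi)\in\mathbb R^D$. Suppose that $o_i$ and $\langle h(\xi),o_i\rangle$ are Borel functions of $(\langle\xi,o_j\rangle)_{j<i}$ for every $i$. Then both maps $\xi\mapsto\xi\pm h(\xi)$ are bijections that preserve Lebesgue measure.*

*Proof of Theorem 8.* Fix the randomness of the dynamic, and extend its rules arbitrarily to all real feedback and all rounds. By skew-symmetry, its first $H$ rounds amount to $Q=2H$ adaptive queries $z_r\mapsto Az_r$, where each $z_r$ is a distribution. Let $\mathcal E$ be the event that $z_r(\omega)>1/2$ for some $r\le Q$.

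Apply Lemma 9 to these queries, and write $h=h_\omega(\xi)$. By (a) and (b),
$$Az_r=\Big(Z(\xi+h)+\sum_{k\le t_r}G'_k\Big)z_r.\tag{7}$$

*The shift preserves volume.* Fix $\omega$. Let $V_r\subseteq\mathbb R^{\mathcal P}$ be the row space of the linear map $\xi'\mapsto(Z(\xi')z_j)_{j\le r}$. Put $V_0=\{0\}$ and $V_{Q+1}=\mathbb R^{\mathcal P}$. Given $z_{1:r-1}$, the projection of $\xi$ onto $V_{r-1}$ determines the first $r-1$ answers, and hence $z_r$ and $V_r$. Moreover,
$$Z(h)z_j=\Big(\sum_kG_k-\sum_{k\le t_j}G'_k\Big)z_j.$$
By (c), the projection of $h$ onto $V_r$ is therefore determined by $z_{1:r}$. The whole of $h$ is determined by $z_{1:Q}$. Gram–Schmidt along $V_1\subseteq\dots\subseteq V_{Q+1}$ thus gives a basis satisfying the hypothesis of Lemma 10.

*Counting.* For $\zeta\in\mathbb R^{\mathcal P}$, let $\mathcal L(\zeta)$ be the set of leaves $\omega$ for which $\mathcal E$ holds at the unique $\xi$ with $\xi+h_\omega(\xi)=\zeta$.

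There are at most $\binom{K+Q}Q$ sequences $t_{1:Q}$. Fix one. By (7) and (c), the vector $\zeta$ and the node $a_{t_{r-1}}$ inductively determine $z_{1:r}$. By (d), at most $2^{d_0Q+4K/5}$ query sequences can then arise. Each has at most $Q$ leaves that receive mass above $1/2$ in some query. Hence
$$|\mathcal L(\zeta)|\le Q\binom{K+Q}Q2^{d_0Q+4K/5}\le2^{9K/10}$$
whenever $Q\le c_1K$, for a sufficiently small absolute constant $c_1\le1/25$.

*Change of measure.* Let $\nu(\xi)=\prod_{(v,w)}f(\xi_{vw})$. By (6) and (b), the conditional density of $\xi$ given $\omega$ is at most $2^{K/100}\sqrt{\nu(\xi+h)\nu(\xi-h)}$. Lemma 10 gives $\int\nu(\xi-h)\,d\xi=1$. The Cauchy–Schwarz inequality and the substitution $\zeta=\xi+h$ now yield
$$\begin{aligned}\Pr(\mathcal E)&\le2^{K/100}\Big(\mathbb E_\omega\int\mathbb 1_{\mathcal E}\,\nu(\xi+h)\,d\xi\Big)^{1/2}\\&=2^{K/100}\Big(\int\frac{|\mathcal L(\zeta)|}{2^K}\,\nu(\zeta)\,d\zeta\Big)^{1/2}\le2^{-K/25}.\end{aligned}$$

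Take $H=\lfloor c_1K/2\rfloor$. If $H\ge1$, then $\Pr(\mathcal E)\le1/2$, and (5) gives expected social regret at least $\min\{T,H\}/8$. If $H=0$, then $K$ is bounded by an absolute constant. In that case the first term of (5) suffices: its expectation is at least $1/4$, because $x_1$ and $y_1$ are independent of $\omega$. ∎

## 5 Dynamic Regret Bounds

The dynamic regrets $\mathsf{DReg}^x_T$ and $\mathsf{DReg}^y_T$ compare each player with a separate best response in every round. Both are nonnegative, and their sum is the cumulative duality gap. Using the averaging reduction of Cai et al. (2025), Tsuchiya (2025) obtained a last-iterate rate of $O(\sqrt{MN}/t)$ and dynamic regret $O(\sqrt{MN}\log T)$. The same reduction applies to Theorem 7.

**Theorem 11.** *There is a randomized strongly-uncoupled dynamic whose expected duality gap in round $t$ is $O(\mathcal R/t)$ for every $t$. Its expected dynamic regrets are $O(\mathcal R\log(eT))$.*

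*Proof.* The players simulate the dynamic of Theorem 7 and play the running averages $\bar x_t,\bar y_t$ of its strategies. The $x$-player recovers the simulated feedback as $tA\bar y_t-(t-1)A\bar y_{t-1}$, and the $y$-player does likewise. The gap in round $t$ is the simulated social regret divided by $t$. Apply Theorem 7 and sum over $t$. ∎

## 6 Conclusion and Future Work

Private randomness lowers the regret of strongly-uncoupled learning from $\sqrt{MN}$ to $(\Lambda M)^{3/4}N^{1/4}$, which separates randomized from deterministic dynamics. When $\log m$ and $\log n$ are comparable, randomness gains at most a constant factor.

The main open problem is the gap between $M$ and $(\Lambda M)^{3/4}N^{1/4}$. We do not claim that the exponent $1/4$ is optimal. For $N\gg m^2/\log^6m$, the $O(\sqrt m)$ bound of Theorem 1, which uses shared feedback, is smaller than ours.

Our dynamic also relies on exact feedback, exact local optimization and growing memory. These are allowed by the definition in Section 2, but optimistic Hedge is much simpler to run. It would be useful to obtain the same rate with little memory and with tolerance to feedback errors.

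## Appendix A: Additional Related Work

Karmarkar et al. (2026) compute an $\varepsilon$-equilibrium with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, and Wu and Fang (2026) prove a randomized $\tilde\Omega(\varepsilon^{-2/3})$ lower bound. These results settle the exponent of $\varepsilon$, but their notation suppresses the logarithmic factors studied here.

The closest algorithmic precedent for Section 3 is Karmarkar et al. (2026), who combine proximal steps, low-rank models in local norms, and regularization toward several earlier points. The update of $p_\tau$ has the form of magnetic mirror descent (Sokota et al., 2023). The ideal proposal $y^*$ is a conceptual proximal, or clairvoyant, step (Nemirovski, 2004; Piliouras et al., 2022). The inner iteration and its contraction argument come from Pilanci and Wainwright (2016). Protecting reused randomness by making outputs stable is a principle of adaptive data analysis (Dwork et al., 2015). Recovering feedback from small mixtures appears in Cai et al. (2025) and Tsuchiya (2026).

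Low-rank changes that preserve earlier answers underlie the deterministic lower bounds of Hadiji et al. (2023), Kornowski and Shamir (2025), and Tsuchiya (2026). The last of these also repeatedly halves a set of candidate actions. Lemma 9 follows this approach, and in addition makes the corrections small enough to be absorbed by noise drawn in advance. Simchowitz et al. (2018) used changes of measure for adaptive matrix-vector queries under Gaussian noise. Lemma 10 is a finite-dimensional Girsanov-type identity, stated for Lebesgue measure so that it applies to bounded noise.

## Appendix B: Omitted Details from Section 3

### B.1 Proof of Lemma 4

Fix a step. Write $p=p_\tau$, $g=A\hat y_\tau$ and $r=g-\langle p,g\rangle\mathbf 1$, and put
$$V=g^\top\Gamma g=\operatorname{Var}_{\bar p}(g),\qquad H=\|\sqrt p-\sqrt{\bar p}\|^2,\qquad Y=\langle\mathbf 1,p^{1-\gamma}\bar p^{\,\gamma}e^{\eta r}\rangle.$$
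Use Hölder's inequality, then $\langle\sqrt p,\sqrt{\bar p}\rangle=1-H/2$ and $e^s\le1+s+s^2$ for $|s|\le1$. This gives
$$\begin{aligned}\log Y&\le2\gamma\log\langle\sqrt p,\sqrt{\bar p}\rangle+(1-2\gamma)\log\langle p,e^{\eta r/(1-2\gamma)}\rangle\\&\le-\gamma H+2\eta^2\operatorname{Var}_p(g).\end{aligned}$$

The entries of $g-\langle\bar p,g\rangle\mathbf 1$ lie in $[-2,2]$. We also have, coordinatewise,
$$p\le2\bar p+2(\sqrt p-\sqrt{\bar p})^2,\qquad p-\bar p=(\sqrt p-\sqrt{\bar p})^2+2\sqrt{\bar p}\,(\sqrt p-\sqrt{\bar p}).$$
These imply, respectively,
$$\operatorname{Var}_p(g)\le2V+8H,\qquad\langle p-\bar p,g\rangle\le2H+2\sqrt{HV}\le6H+V/4.$$
Since $\gamma/\eta=32\beta$ and $2\eta=\beta/4$, it follows that
$$\frac{\log Y}\eta\le\frac\beta2V-30\beta H\le\beta V-2\beta\langle p-\bar p,g\rangle=\langle\hat x_\tau-p,g\rangle.$$
By (2), for every action $i$,
$$\eta\langle e_i-\hat x_\tau,g\rangle\le\eta r(i)-\log Y=\log\frac{p_{\tau+1}(i)}{p_\tau(i)}+\gamma\log\frac{p_\tau(i)}{\bar p(i)}.$$

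Over a prefix, the first logarithm sums to at most $M$. For the second, let $\bar p_b$ be the anchor of block $b$. By concavity, a complete block $b$ contributes at most $L\log(\bar p_{b+1}(i)/\bar p_b(i))$. A final incomplete block $b$ contributes at most $-L\log\bar p_b(i)$. The total is at most $LM$, so the regret is at most $(1+\gamma L)M/\eta=40M\sqrt L$.

For the $y$-player, write $\ell_\tau=\ell_\tau(\hat y_\tau)$. Validity and (3) give
$$\sum_\tau\langle\hat y_\tau,\ell_\tau\rangle\le\sum_\tau\phi_\tau(\ell_\tau)=-\frac1{\eta'}\log\big\langle q_1,e^{-\eta'\sum_\tau\ell_\tau}\big\rangle\le\min_j\sum_\tau\ell_\tau(j)+\frac N{\eta'}.\qquad∎$$

### B.2 Proof of Lemma 5

We omit the index $\tau$. The distributions $q$, $y^*$ and $y^j$ all have full support.

**Part (i).** Since $y^*$ is an interior minimizer,
$$E(y):=F(y)-F(y^*)=\frac\beta2\|B(y-y^*)\|^2+\frac{\mathrm{KL}(y\|y^*)}{\eta'}.$$
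Convexity of the quadratic term gives
$$F(y)-F(q)\ge\langle\ell(q),y-q\rangle+\mathrm{KL}(y\|q)/\eta'\ge-\mu.$$
Hence $E(q)\le\mu$.

Let $\mathcal T$ consist of $0$ and the vectors $\sqrt\beta B(y-y^*)/\sqrt{E(y)}$ for $y\in\Delta_n\setminus\{y^*\}$. Its elements have norm at most $\sqrt2$.

For a standard Gaussian $g$, put $\varphi=B^\top g/2$. Each $\varphi(j)$ has variance at most $1/4$, so $\mathbb Ee^{\varphi(j)^2}\le\sqrt2$. Lemma 2 and Jensen's inequality yield
$$\mathsf w(\mathcal T)\le2\sqrt{\beta\eta'}\;\mathbb E\sqrt{2\big(1+\log\langle y^*,e^{\varphi^2}\rangle\big)}\le4\sqrt{\beta\eta'}.$$

Apply Lemma 3 to $\mathcal U=(\mathcal T+\mathcal T)\cup(\mathcal T-\mathcal T)$ with $s^2=\log(200L)$. This set has radius at most $3$, and $\mathsf w(\mathcal U)\le8\sqrt{\beta\eta'}$. If $C_0$ is large enough, then with probability at least $1-1/(100L)$ we have $|\|\Pi v\|^2-\|v\|^2|\le1/3$ on $\mathcal U$. By polarization,
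$$|\langle v,(I-\Pi^\top\Pi)v'\rangle|\le1/3\qquad\text{for all }v,v'\in\mathcal T.\tag{8}$$

Assume (8), and put $v_j=\sqrt\beta B(y^j-y^*)$ and $E_j=E(y^j)$. Convexity of $F$ and the optimality condition for $y^{j+1}$ give
$$\begin{aligned}E_{j+1}&\le\langle\nabla F(y^{j+1}),y^{j+1}-y^*\rangle\\&=\langle v_{j+1},(I-\Pi^\top\Pi)(v_{j+1}-v_j)\rangle\le\tfrac13\big(E_{j+1}+\sqrt{E_{j+1}E_j}\big).\end{aligned}$$
Thus $E_{j+1}\le E_j/4$, and so $\mathrm{KL}(y^J\|y^*)\le\eta'4^{-J}\mu$. Since $k\mu\le2\chi$, Pinsker's inequality bounds the distance between the two laws of $k$ draws by $2^{-J}\sqrt{\chi\eta'}\le1/(100L)$.

**Part (ii).** Write $\ell^*=\ell(y^*)$ and $D=\mathrm{KL}(y^*\|q)$. For $y\in\Delta_n$, let
$$w=\ell(y)-\ell^*=\beta B^\top B(y-y^*).$$
Then $\|w\|_\infty\le\beta\|B(y-y^*)\|$. Hoeffding's lemma gives
$$\phi(\ell^*+w)=\phi(\ell^*)-\frac1{\eta'}\log\langle y^*,e^{-\eta'w}\rangle\ge\langle y^*,\ell^*+w\rangle+\frac D{\eta'}-\frac{\eta'}2\|w\|_\infty^2.$$
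As $\beta\le1/4$ and $\eta'\ge1$, we obtain
$$\psi(y)\le\langle y-y^*,\ell^*\rangle+\frac{\eta'}2\|B(y-y^*)\|^2-\frac D{\eta'}.\tag{9}$$

Put $u=\log(q/y^*)=\eta'(\ell^*-\phi(\ell^*)\mathbf 1)$. Then $\|u\|_\infty\le2\eta'$ and $D=\langle y^*,e^u-\mathbf 1-u\rangle$. For every real $s$,
$$s^2\le(2+|s|)(e^s-1-s),\qquad s(e^s-1)\le(2+2|s|)(e^s-1-s).$$
The first inequality is immediate for $s\ge0$. For $s<0$, it is equivalent to $\tanh(|s|/2)\le|s|/2$. The second follows from the first. Consequently,
$$\operatorname{Var}_{y^*}(\ell^*)\le\frac{\langle y^*,u^2\rangle}{\eta'^2}\le\frac{4D}{\eta'},\qquad\langle q-y^*,\ell^*\rangle=\frac{\langle y^*,u(e^u-\mathbf 1)\rangle}{\eta'}\le6D.$$
Pinsker's inequality gives $\|B(q-y^*)\|^2\le\|q-y^*\|_1^2\le2D$. Taking $y=q$ in (9), we find $\mu\le7\eta'D$. In particular, $D>0$.

Let $\hat y$ be the empirical distribution of $k$ draws from $y^*$. Then
$$\mathbb E\langle\hat y-y^*,\ell^*\rangle^2\le\frac{4D}{\eta'k},\qquad\mathbb E\|B(\hat y-y^*)\|^2\le\frac1k.$$
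If $\psi(\hat y)>0$, one of the first two terms in (9) exceeds $D/(2\eta')$. By Markov's inequality, this has probability at most
$$\frac{16\eta'+\eta'^2}{kD}\le\frac{119\eta'^3}{k\mu}\le\frac1{100L}.\qquad∎$$

## Appendix C: Omitted Details from Section 4

### C.1 Proof of Lemma 9

For each depth $k$, let $z_r^k$ be the vector with coordinates $\langle z_r,\mathbf 1_v\rangle$, indexed by the nodes $v$ of that depth. We run Gaussian elimination at each depth, with a large set of pivots for every query.

**The integers $t_r$.** For $r=1,\dots,Q$, do the following at each depth $k$ with $t_{r-1}+d_0<k\le K$.

1. Starting from $z=z_r^k$, replace $z$ by $z-\langle z,u_j^k\rangle\tilde z_j^k$ for $j=1,\dots,r-1$ in turn. Call the result $\tilde z_r^k$.
2. Let $\mathcal C_r^k$ be the set of depth-$k$ descendants of $a_{t_{r-1}}$ outside $U_1^k\cup\dots\cup U_{r-1}^k$.
3. Let $U_r^k$ consist of the $\lceil2^{\frac45(k-t_{r-1})}\rceil$ nodes of $\mathcal C_r^k$ with the largest $|\tilde z_r^k|$, or of all its nodes if there are fewer. Break ties in a fixed order.
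4. Let $u_r^k$ equal $\operatorname{sign}(\tilde z_r^k)/\sum_{v\in U_r^k}|\tilde z_r^k(v)|$ on $U_r^k$ and zero elsewhere. If the denominator vanishes, let $u_r^k=0$.

Then let $t_r$ be the largest such $k$ for which $U_r^k$ meets $\{a_k,b_k\}$. If there is none, let $t_r=\min\{K,t_{r-1}+d_0\}$.

Either $u_r^k=0$ or $\langle\tilde z_r^k,u_r^k\rangle=1$. By induction, $\langle\tilde z_r^k,u_j^k\rangle=0$ for $j<r$, and $\tilde z_{1:r}^k$ has the same span as $z_{1:r}^k$.

The objects built for query $r$ depend only on $z_{1:r}$, $t_{1:r-1}$ and $a_{t_{r-1}}$. If $t_r-t_{r-1}>d_0$, then $a_{t_r}$ or its sibling belongs to $U_r^{t_r}$, which leaves at most $4\cdot2^{\frac45(t_r-t_{r-1})}$ possibilities. Otherwise there are at most $2^{d_0}$. This proves (d).

**The matrices $G'_k$.** Fix $k$ and omit the superscript. Let $r$ be the largest index in $\{0,\dots,Q\}$ with $t_r<k$. For $1\le j\le r$,
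$$d_j:=k-t_{j-1}>(r-j+1)d_0.$$
The set $\mathcal C_j\setminus U_j$ contains $a_k$, $b_k$ and $U_{j+1},\dots,U_r$. In particular, $U_j$ has its full size $\lceil2^{4d_j/5}\rceil$.

Set $\alpha^{(r+1)}=e_{a_k}$, and for $j=r,\dots,1$ set
$$\alpha^{(j)}=\alpha^{(j+1)}-\langle\tilde z_j,\alpha^{(j+1)}\rangle u_j.$$
The vector $\alpha^{(j+1)}$ is supported on $\mathcal C_j\setminus U_j$, where $|\tilde z_j|$ is at most its average over $U_j$. Each new coordinate therefore has absolute value at most $\|\alpha^{(j+1)}\|_1/|U_j|$. It follows that $\|\alpha^{(j)}\|_1\le2\|\al^{(j+1)}\|_1$.

Also, $\alpha^{(j)}$ is orthogonal to $\tilde z_j$. This includes the case $u_j=0$, in which $\tilde z_j$ vanishes on $\mathcal C_j$. The remaining corrections are multiples of $u_1,\dots,u_{j-1}$, so they preserve this orthogonality.

Thus $\alpha=\alpha^{(1)}$ is orthogonal to $z_1^k,\dots,z_r^k$, and it equals $e_{a_k}$ outside $U_1\cup\dots\cup U_r$. For $w\in U_j$,
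$$|\alpha(w)|\le2^{r-j}\,2^{-4d_j/5}\le2^{-3d_j/4}\le\rho(w),$$
since $d_0\ge20$ and $d_j\ge\max\{d_0,d(w,a_k)\}$.

Construct $\alpha'$ in the same way from $e_{b_k}$, and define
$$G'_k=\frac12\Big(\sum_v\alpha(v)\mathbf 1_v\Big)\wedge\Big(\sum_v\alpha'(v)\mathbf 1_v\Big).$$
Orthogonality gives (a). The construction uses only $a_k$ and the data of the queries $j$ with $t_j<k$, which gives (c).

The coefficient of $\mathbf 1_v\wedge\mathbf 1_w$ in $G'_k$ is $\frac12(\alpha(v)\alpha'(w)-\alpha(w)\alpha'(v))$. For the pair $\{a_k,b_k\}$, it equals the coefficient in $G_k$. For every other pair, its absolute value is at most $\rho(v)\rho(w)$. Taking $h_{vw}$ to be $8d(v,w)^2$ times the coefficient in $G_k-G'_k$ proves (b). ∎

### C.2 Proof of Lemma 10

Write $o_i(s_{<i})$ and $h_i(s_{<i})$ for the functions in the hypothesis. The map
$$\Theta(s)=\sum_is_i\,o_i(s_{<i})$$
is a norm-preserving Borel bijection, whose inverse reads off the coordinates $\langle\xi,o_i\rangle$ in order.

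Let $\xi$ be standard Gaussian. By induction, conditionally on its first $i-1$ coordinates, its component orthogonal to $o_1,\dots,o_{i-1}$ is standard Gaussian on that orthogonal complement. So $\Theta^{-1}(\xi)$ is standard Gaussian. Since the Gaussian density is positive and depends only on the norm, $\Theta$ also preserves Lebesgue measure.

The triangular maps $\Psi_\pm(s)=(s_i\pm h_i(s_{<i}))_i$ are bijections, and they preserve Lebesgue measure by Fubini's theorem. If $s'=\Psi_\pm(s)$, then $s_{<i}$ is a function of $s'_{<i}$. Therefore $\Theta_\pm(s')=\sum_is'_i\,o_i(s_{<i})$ has the same form as $\Theta$, and it is also a measure-preserving bijection. The map $\xi\mapsto\xi\pm h(\xi)$ equals $\Theta_\pm\circ\Psi_\pm\circ\Theta^{-1}$. ∎
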